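# Global Convergence and Near-Minimax Optimality of Hard EM for Block-Shuffled Linear Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Kwon et al. (2019) proved that EM converges globally for linear regression in which every response carries an unknown sign. An unknown sign is what remains when two responses may have been swapped. We consider linear regression in which the responses are shuffled arbitrarily inside blocks of any size $m$, so that each block is a mixture with $m!$ components. We show that hard EM, which alternates sorting and least squares, converges globally for this model under a Gaussian design. In dimension $d$ it needs only $N=\tilde O(d)$ blocks, however large they are, and it uses no sample splitting. Without noise it recovers the regressor exactly. With noise level $\sigma$ and any signal-to-noise ratio $\eta$, its error after one rescaling is
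$$\tilde O\Big(\sigma\sqrt{\tfrac{d}{N\min\{m,\,1+\eta\}}}\Big),$$
and we prove that this is the minimax rate up to logarithmic factors. The drift of the algorithm toward the truth is proportional to the expected number of correctly matched samples. We control its finite-sample version through a Gaussian change of variables whose Jacobian is a product over the cycles of the matching.

## 1 Introduction

The expectation-maximization (EM) algorithm has global convergence guarantees for only a few models, and most of them have two components. For regression, the basic result is due to Kwon, Qian, Caramanis, Chen and Davis (2019), who studied $y=\pm\langle x,\beta^*\rangle+e$. They found that EM may move away from $\beta^*$ in Euclidean distance, but that its angle with $\beta^*$ decreases. They asked what can be said with more components.

Their model is the smallest case of regression without correspondences. Suppose that two responses $y_1,y_2$ may have been swapped. Their sum follows an ordinary regression, and their difference is $\pm\langle x_1-x_2,\beta^*\rangle$ plus noise. Record linkage produces the same ambiguity on a larger scale: a common field, such as a postal code, links two files in blocks, and the correspondence inside each block is lost.

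Large blocks appear hopeless for an alternating method. Sorting fits the responses almost perfectly to *every* direction, and nearly all the proposed matches are wrong. We show that the method nevertheless converges globally, and that it is statistically optimal up to logarithmic factors.

### 1.1 Basic Setup and the Hard EM Algorithm

There are $N$ blocks of size $m\ge2$, and $n=Nm$ samples in dimension $d\ge2$. We observe $X_b\in\mathbb R^{m\times d}$ and
$$y_b=\Pi_b^*\,(X_b\beta^*+\sigma e_b),\qquad b=1,\dots,N. \tag{1}$$
Here $\beta^*\neq0$, and the entries of all $X_b$ and $e_b$ are independent standard Gaussians. The permutation matrices $\Pi_b^*$ are unknown and arbitrary. We write $X,y,e$ for the stacked arrays, and put
$$\eta=\frac{\|\beta^*\|}{\sigma}\in(0,\infty],\qquad m_{\rm eff}=\min\{m,\sqrt{1+\eta^2}\},\qquad \ell=\log(2m).$$

Given $\beta\ne0$, the E-step picks the most likely matching. It rearranges each $y_b$ to have the same order as $X_b\beta$, breaking ties arbitrarily. Call the result $\hat y(\beta)$. The M-step is least squares:
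$$\text{(Hard EM)}\qquad \beta'=(X^\top X)^{-1}X^\top\hat y(\beta). \tag{2}$$
This is the limit of the EM update as $\sigma\to0$. It does not use $\sigma$, and it depends on $\beta$ only through its direction. The soft E-step would require $m\times m$ permanents, and we do not analyze it.

### 1.2 Related Work and Main Contributions

Balakrishnan et al. (2017) analyzed EM locally by comparing its sample and population versions. The global result of Kwon et al. (2019) was sharpened to minimax rates by Kwon et al. (2021), and Luo and Hashemi (2025) studied unknown mixing weights. For mixtures of more regressors, Kwon and Caramanis (2020) proved local convergence. For Gaussian mixtures with three or more components, global convergence can fail (Jin et al., 2016).

Shuffled regression has mostly been studied with a single block. There, maximum likelihood is NP-hard in the worst case, and recovering the permutation requires an SNR polynomial in $n$ (Pananjady et al., 2018). The lattice algorithm of Hsu et al. (2017) needs essentially noiseless data. Abid and Zou (2018) identified alternating minimization with hard EM and proposed a stochastic variant. Tsakiris et al. (2020) initialize it by solving a polynomial system. Slawski et al. (2021) and Mazumder and Wang (2021) treat data that are only partly mismatched.

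The closest work on the block model (1) is by Abbasi et al. (2022), who run alternating minimization from an estimate based on block sums. Abid et al. (2017) use moments of repeated shuffled experiments. The information shared by two unmatched samples is the subject of the broken sample problem (DeGroot and Goel, 1980; Bai and Hsing, 2005). To our knowledge, neither a global convergence theorem for (2) nor the minimax rate for (1) was known.

**Main Contributions.** With $N\gtrsim d\,\ell\log n$ blocks, we prove that (2) converges from all starting points outside an arbitrarily narrow fixed cone around $-\beta^*$. The result holds for every block size and every SNR, and every iteration uses the same data. We also prove a lower bound that matches its final error up to logarithmic factors. Together these show that a shuffled block is worth about $m_{\rm eff}$ correctly labeled samples.

### 1.3 A Roadmap and Proof Outline

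**Analysis of the population EM.**

- **Decreasing angle.** Following Kwon et al. (2019), we use Stein's lemma to write the update as a combination of $\beta$ and $\beta^*$. The coefficient of $\beta^*$ turns out to count correct matches.
- **Short cycles.** We bound the number of correct matches from below, and the number of short cycles of the matching from above.

**Analysis of the finite-sample EM.**

- **Concentration of the drift.** The drift from one block may be of order one, although it is a sum of $m$ dependent terms. The usual Lipschitz bound on its fluctuation loses a factor $\sqrt m$. An exact change of variables reduces the problem to counting cycles.
- **Uniformity.** The update is discontinuous, but it is a linear image of a subgradient of a convex function. This extends estimates from a net to all iterates.
- **Statistical error.** A histogram at the resolution of the noise captures essentially all the information in a block. This gives the lower bound.

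**Paper Organization.** Section 2 computes the population update, and Section 3 states its convergence. Section 4 contains the finite-sample results. All proofs are in the appendices.

## 2 The Population EM Update

### 2.1 Basic Notation

Let $\tau=\sqrt{\|\beta^*\|^2+\sigma^2}$, $\gamma=\|\beta^*\|/\tau$ and $\nu=\sigma/\tau$. Let $v,v^*$ be the unit vectors along $\beta,\beta^*$, and let $\theta$ be the angle between them. We write $\theta'$ for the angle after one update and $\theta_t$ for the angle after $t$ updates. Define
$$\rho=\gamma\cos\theta,\qquad s=\sqrt{1-\rho^2}=\sqrt{\nu^2+\gamma^2\sin^2\theta},\qquad k=\min\{m,1/s\}.$$
Thus $k=m_{\rm eff}$ when $\theta=0$.

The normalized responses, in their true order, and the normalized predictions are
$$w=(X\beta^*+\sigma e)/\tau,\qquad u=Xv.$$
The pairs $(w_i,u_i)$ are independent standard bivariate Gaussians with correlation $\rho$. When $s>0$ we have $w=\rho u+s\xi$, where $\xi$ is standard Gaussian and independent of $u$. Regressing the rows of $X$ on $(u,\xi)$ gives
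$$X=uv^\top+\xi\kappa^\top+X_0,\qquad \kappa=\frac\gamma s\,(v^*-v\cos\theta),\qquad\|\kappa\|\le1. \tag{3}$$
The matrix $X_0$ is independent of $(u,\xi)$. Its rows are i.i.d. centered Gaussians with covariance at most $I$.

We fix an angle $\bar\theta\in[\pi/2,\pi)$ and set $\bar\rho=(1+|\cos\bar\theta|)/2<1$. The positive constants $c,C,C_0,\dots$ depend only on $\bar\theta$. In Sections 2 and 3 and their proofs, $X,w,u$ refer to a single block.

### 2.2 An Explicit Expression for the Population Update

At the population level we may replace permutations by any nontrivial finite reflection group $G$ acting on $\mathbb R^m$. The group $\{\pm1\}$ acting on $\mathbb R$ gives the model of Kwon et al. (2019).

Let $w^\downarrow=g_ww$ be the point of the orbit $Gw$ in a fixed closed chamber. For permutations, this is the sorted vector. The map $w\mapsto w^\downarrow$ is 1-Lipschitz, and $\max_{g\in G}\langle gw,u\rangle=\langle w^\downarrow,u^\downarrow\rangle$ (see Eaton and Perlman, 1977). The E-step therefore returns $\tau\hat w$, where
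$$\hat w=\Pi w,\qquad \Pi=g_u^\top g_w .$$
The population update is $M(\beta)=\frac\tau m\,\mathbb E[X^\top\hat w]$. Put $\Phi(\rho)=\mathbb E\langle w^\downarrow,u^\downarrow\rangle$.

**Lemma 1.** *We have $\Phi(\rho)=\sum_{j\ge0}a_j\rho^j$, where*
$$a_j\ge0,\qquad \sum_j a_j=\sum_j ja_j=m,\qquad a_2\ge \frac{a_0}{2m}>0.$$
*For $|\rho|<1$,*
$$M(\beta)=\frac\tau m\big(\gamma F v^*+Rv\big),\qquad F=\Phi'(\rho)=\mathbb E\operatorname{tr}\Pi,\qquad R=\Phi(\rho)-\rho\,\Phi'(\rho). \tag{4}$$

For permutations, $\operatorname{tr}\Pi$ is the number of samples that the E-step matches correctly.

### 2.3 Structural Properties of the Matching

Now let $G$ be the permutation group. Let $I_p$ be the number of $p$-element subsets of the block that are invariant under $\Pi$. These subsets are the unions of cycles of $\Pi$, and $I_1=\operatorname{tr}\Pi$.

**Lemma 2.** *For $-\bar\rho\le\rho<1$, the following hold.*

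1. $F=\mathbb EI_1\ge ck$.
2. $\mathbb EI_p\le(C_0\sqrt\ell\,k)^p$ *for all $p\ge0$, where $C_0\ge1$.*
3. $\Phi(\rho)\ge m\max\{c,\rho\}$.

So the E-step gets about $k$ matches right in each block. At bounded SNR this is $O(\sqrt{\log m})$ matches out of $m$, even when $\beta=\beta^*$.

## 3 Main Results on the Population EM

**Theorem 1 (Convergence of the Angle).** *Consider the iteration $\beta\mapsto M(\beta)$.*

1. *For every nontrivial finite reflection group and $0<\theta\le\pi/2$,*
$$\cot\theta'\ge\Big(1+\frac{\gamma^2}{m}\Big)\cot\theta .$$
2. *For permutations, $\theta_t$ decreases to $0$ from every $\theta_0<\pi$. For $0<\theta\le\bar\theta$,*
$$c\,\frac{\gamma k}{m}\,\theta\le\theta-\theta'\le C\sqrt\ell\,\frac{\gamma k}{m}\,\theta .$$

The first part carries the decreasing angle of Kwon et al. (2019), for the hard E-step, to all reflection groups. The second part shows that progress is steady but slow. Halving a constant angle takes at least order $m/\sqrt\ell$ steps. A finite-sample analysis must therefore be accurate at the scale $1/m$.

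## 4 Finite Sample Analysis

We return to model (1) and iteration (2). Define
$$\theta_{\rm stat}=\frac1\eta\sqrt{\frac{d\sqrt\ell\,\log n}{N\,m_{\rm eff}}}.$$

**Theorem 2 (The Finite-Sample Hard EM).** *Suppose that $N\ge Cd\,\ell\log n$. With probability at least $1-C/n$, simultaneously for all $\beta_0\neq0$ with $\theta_0\le\bar\theta$,*
$$\theta_t\le C\,\theta_{\rm stat}\qquad\text{for all }\ t\ge T:=C\Big(m+\Big(1+\frac m\eta\Big)\log n\Big).$$
*If $\sigma=0$, then $\beta_t=\beta^*$ for all $t\ge T$.*

A uniformly random direction has $\theta_0\le\bar\theta$ with probability at least $1-\exp(-\frac d2\cos^2\bar\theta)$.

Hard assignments bias the length of the iterates when there is noise. If $\sigma$ is known, one final rescaling removes the bias. Let $\beta_{\rm sum}$ be the least squares estimate computed from the $N$ block sums $(\mathbf 1^\top X_b,\mathbf 1^\top y_b)$. For any $t\ge T$, set
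$$\hat\beta=\frac{\sqrt{\|y\|^2-n\sigma^2}}{\|X\beta_t\|}\,\beta_t\quad\text{if }\|y\|^2\ge2n\sigma^2,\qquad\quad \hat\beta=\frac{\|\beta_{\rm sum}\|}{\|\beta_t\|}\,\beta_t\quad\text{otherwise}.$$

**Corollary 1.** *Under the assumptions of Theorem 2, with probability at least $1-C/n$,*
$$\|\hat\beta-\beta^*\|\le C\sigma\sqrt{\frac{d\sqrt\ell\,\log n}{N\,m_{\rm eff}}}.$$

### 4.1 Analysis of the Finite-Sample EM

From now on $w,u,\xi,\hat w$ lie in $\mathbb R^n$, and $\Pi$ is block diagonal. Let $r=\hat w-u$ be the residual after matching, and put
$$L=20\,d\log n,\qquad \varepsilon=\ell^{1/4}\sqrt{L/N}.$$
In this subsection we assume $N\ge C\ell L$ with $C$ large. The first two lemmas concern a fixed direction $v$ with $-\bar\rho\le\rho<1$.

**Lemma 3 (Residual).** *With probability at least $1-Ce^{-L}$, we have $\|r\|^2\le C\sqrt\ell\,Ns^2k$.*

**Lemma 4 (Drift).** *With probability at least $1-Ce^{-L}$, we have $\langle\xi,r\rangle\ge cNsk$.*

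Lemma 4 rests on the following identity, valid for $0<a<1$:
$$\mathbb E\bigg[\exp\Big(-\frac as\langle\xi,r\rangle-\frac{a^2}{2s^2}\|r\|^2\Big)\prod_{\text{cycles }\mathcal C\text{ of }\Pi}\big(1-(-a)^{|\mathcal C|}\big)\bigg]=1. \tag{5}$$
It is a finite-dimensional instance of the nonlinear Gaussian change of variables formula (Ramer, 1974). Correct matches make the product large, which forces $\langle\xi,r\rangle$ to be large. Only even cycles act in the opposite direction, and Lemma 2 controls them.

**Proposition 1 (One Step).** *With probability at least $1-C/n$, every $\beta\ne0$ with $\theta\le\bar\theta$ and $s\ge n^{-5}$ has $\beta'\neq0$ and*
$$\theta'\le(1-h)\,\theta+h\,\frac{C\varepsilon s}{\gamma\sqrt k},\qquad h=\frac{c\gamma k}{m}\le1. \tag{6}$$

When $s<n^{-5}$, the E-step matches every sample correctly.

### 4.2 A Matching Lower Bound

**Theorem 3 (Minimax Lower Bound).** *Let $\sigma>0$, and suppose that each $y_b$ is reported in sorted order. For all $N\ge1$ and $0<\eta<\infty$, every estimator $\tilde\beta$ satisfies*
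$$\sup_{\|\beta^*\|=\eta\sigma}\mathbb E\|\tilde\beta-\beta^*\|^2\ge c\,\sigma^2\min\Big\{\eta^2,\ \frac{d}{N\,m_{\rm eff}\,\ell^2}\Big\}.$$

The norm of $\beta^*$ is fixed in this bound. It therefore also shows that the angle in Theorem 2 is optimal up to logarithmic factors.

### 4.3 Unknown Block Intercepts

Suppose that each $y_b$ also contains an unknown multiple of $\mathbf 1$. The block sums then say nothing about $\beta^*$. We center $y_b$ and the columns of $X_b$, and run (2) on the centered data. For $m=2$, the centered data follow exactly the model of Kwon et al. (2019).

**Theorem 4.** *Let $0<\alpha\le1/2$ and $N\ge Cd\,\ell\log n/(\gamma^4\alpha^2)$. With probability at least $1-C/n$, simultaneously for all $\beta_0$ with $\cos\theta_0\ge\alpha$, the centered iteration satisfies $\theta_t\le C\theta_{\rm stat}/\gamma$ for all $t\ge Cm\gamma^{-2}\log n$. If $\sigma=0$, then $\beta_t=\beta^*$ for these $t$.*

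For a random $\beta_0$, one of $\pm\beta_0$ has cosine of order $d^{-1/2}$. In this setting our guarantee from a random start needs $\tilde O(d^2/\gamma^4)$ blocks.

### 4.4 Discussions

For $N\gtrsim d\,\ell\log n$ and $\eta\gtrsim\sqrt{d/N}$, Corollary 1 and Theorem 3 give three regimes, up to logarithmic factors.

| SNR | Optimal error |
|---|---|
| $\eta\le1$ | $\sigma\sqrt{d/N}$ |
| $1\le\eta\le m$ | $\sigma\,\eta^{-1/2}\sqrt{d/N}$ |
| $\eta\ge m$ | $\sigma\sqrt{d/n}$ |

Least squares on block sums has error $\sigma\sqrt{d/N}$ in all three regimes, so hard EM gains a factor of about $\sqrt{m_{\rm eff}}$ over it. In the middle regime the error scales as $\sigma^{3/2}$ for fixed $\beta^*$, and larger blocks help only logarithmically. In the last regime, shuffling costs at most a logarithmic factor.

At bounded SNR, Theorem 3 shows that every method needs at least order $d/\ell^2$ blocks to reach a small relative error. We do not claim that this many blocks are necessary at very high SNR.

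## 5 Conclusion

The decreasing angle found by Kwon et al. (2019) extends, for hard EM, from an unknown sign to an unknown permutation of any size. Sorting and least squares converge globally from a nearly linear number of blocks and attain the minimax rate up to logarithmic factors. Our proofs use Gaussian covariates and equal block sizes. It remains open whether the soft EM algorithm converges globally for $m\ge3$, and which of the logarithmic factors are needed.

## References

- A. A. Abbasi, A. Tasissa and S. Aeron. R-local unlabeled sensing: improved algorithm and applications. *ICASSP*, 2022.
- A. Abid, A. Poon and J. Zou. Linear regression with shuffled labels. arXiv:1705.01342, 2017.
- A. Abid and J. Zou. Stochastic EM for shuffled linear regression. arXiv:1804.00681, 2018.
- Z. Bai and T. Hsing. The broken sample problem. *Probability Theory and Related Fields*, 2005.
- S. Balakrishnan, M. J. Wainwright and B. Yu. Statistical guarantees for the EM algorithm: from population to sample-based analysis. *Annals of Statistics*, 2017.
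- M. H. DeGroot and P. K. Goel. Estimation of the correlation coefficient from a broken random sample. *Annals of Statistics*, 1980.
- M. L. Eaton and M. D. Perlman. Reflection groups, generalized Schur functions, and the geometry of majorization. *Annals of Probability*, 1977.
- R. D. Gill and B. Y. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1995.
- D. Hsu, K. Shi and X. Sun. Linear regression without correspondence. *NeurIPS*, 2017.
- C. Jin, Y. Zhang, S. Balakrishnan, M. J. Wainwright and M. I. Jordan. Local maxima in the likelihood of Gaussian mixture models: structural results and algorithmic consequences. *NeurIPS*, 2016.
- J. Kwon and C. Caramanis. EM converges for a mixture of many linear regressions. *AISTATS*, 2020.
- J. Kwon, N. Ho and C. Caramanis. On the minimax optimality of the EM algorithm for learning two-component mixed linear regression. *AISTATS*, 2021.
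- J. Kwon, W. Qian, C. Caramanis, Y. Chen and D. Davis. Global convergence of the EM algorithm for mixtures of two component linear regression. *COLT*, 2019.
- Z. Luo and A. Hashemi. Structural properties, cycloid trajectories and non-asymptotic guarantees of EM algorithm for mixed linear regression. arXiv:2511.04937, 2025.
- R. Mazumder and H. Wang. Linear regression with partially mismatched data: local search with theoretical guarantees. arXiv:2106.02175, 2021.
- A. Pananjady, M. J. Wainwright and T. A. Courtade. Linear regression with shuffled data: statistical and computational limits of permutation recovery. *IEEE Transactions on Information Theory*, 2018.
- C. Peikert. An efficient and parallel Gaussian sampler for lattices. *CRYPTO*, 2010.
- R. Ramer. On nonlinear transformations of Gaussian measures. *Journal of Functional Analysis*, 1974.
- M. Slawski, G. Diao and E. Ben-David. A pseudo-likelihood approach to linear regression with partially shuffled data. *Journal of Computational and Graphical Statistics*, 2021.
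- M. C. Tsakiris, L. Peng, A. Conca, L. Kneip, Y. Shi and H. Choi. An algebraic-geometric approach for linear regression without correspondences. *IEEE Transactions on Information Theory*, 2020.
- R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

## Appendix A Proofs for the Population EM Update

We use two standard facts about Hermite expansions. First, let $(w_i,u_i)$ be independent standard Gaussian pairs with correlations $\rho_i$. If a square-integrable, possibly vector-valued $f$ has orthonormal Hermite coefficients $\hat f(\mathbf j)$, then
$$\mathbb E\langle f(w),f(u)\rangle=\sum_{\mathbf j}\|\hat f(\mathbf j)\|^2\prod_i\rho_i^{\,j_i}. \tag{7}$$
In particular, replacing any $\rho_i$ by $|\rho_i|$ or by $1$, so that all the new correlations are nonnegative, cannot decrease this quantity. Second, if $f$ is Lipschitz and all $\rho_i$ equal $\rho\in(-1,1)$, then
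$$\frac{d}{d\rho}\,\mathbb E\langle f(w),f(u)\rangle=\mathbb E\operatorname{tr}\big(\nabla f(u)^\top\nabla f(w)\big). \tag{8}$$

### A.1 Proof of Lemma 1

Let $f(w)=w^\downarrow$, so that $\nabla f(w)=g_w$ almost everywhere. By (7), $a_j$ is the squared norm of the degree-$j$ part of $f$. Hence $\sum a_j=\mathbb E\|f\|^2=m$ and $\sum ja_j=\mathbb E\|\nabla f\|_F^2=m$. Equation (8) gives $\Phi'=\mathbb E\operatorname{tr}\Pi$.

The vector $w^\downarrow$ lies almost surely in the open chamber, so $a_0=\|\mathbb Ef\|^2>0$. Since $f$ is positively homogeneous of degree one, integration by parts gives
$$\mathbb E\big[f(w)(\|w\|^2-m)\big]=\mathbb E[\nabla f(w)\,w]=\mathbb Ef(w).$$
The function $(\|w\|^2-m)/\sqrt{2m}$ has unit norm and pure Hermite degree two. Therefore $a_2\ge a_0/(2m)$.

Given $u$, the vector $\hat w=g_u^\top f(\rho u+s\xi)$ is Lipschitz in $\xi$, with Jacobian $s\Pi$. Stein's lemma gives $\mathbb E\langle\xi,\hat w\rangle=sF$. Also $\mathbb E\langle u,\hat w\rangle=\Phi$. By (3),
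$$\mathbb E[X^\top\hat w]=\Phi\,v+\gamma F\,(v^*-v\cos\theta), \tag{9}$$
which is (4). ∎

### A.2 Proof of Lemma 2

**Part 1.** Suppose first that $s\ge1/m$ or $\rho\le0$. In either case $1/m\le Cs$. We also have $1-\rho=s^2/(1+\rho)\le Cs^2$.

Let $w_{(j)}$ and $u_{(j)}$ be the increasing order statistics of the first $m-1$ coordinates of $w$ and $u$, with $w_{(m)}=u_{(m)}=\infty$. For a constant $K\ge1$, call $j\le m-1$ *good* if
$$|u_{(j)}|\le K,\qquad|w_{(j)}-u_{(j)}|\le Ks,\qquad \min\{w_{(j+1)}-w_{(j)},\,u_{(j+1)}-u_{(j)}\}\ge\frac1{Km}.$$
Sorting is 1-Lipschitz, so $\mathbb E\sum_{j<m}(w_{(j)}-u_{(j)})^2\le C(m-1)s^2$. By Markov's inequality, the first two conditions fail for at most $C(m-1)/K^2$ indices in expectation. Two independent standard Gaussians are within $1/(Km)$ of each other with probability at most $1/(Km)$. So the third condition fails for at most $(m-1)/K$ indices in expectation. For $K$ large, the expected number of good indices is at least $(m-1)/2$.

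For each good $j$, consider the open square of side $1/(Km)$ with lower left corner $(w_{(j)},u_{(j)})$. These squares are disjoint. If $(w_m,u_m)$ falls in one of them, then $w_m$ and $u_m$ have the same rank, so $m$ is a fixed point of $\Pi$. On each square, $|u_m|\le C$ and $|w_m-\rho u_m|\le Cs$. The density of $(w_m,u_m)$ there is thus at least $c/s$. By exchangeability,
$$F\ge m\cdot\frac{m-1}2\cdot\frac1{K^2m^2}\cdot\frac cs\ge\frac{c'}s\ge c'k .$$
In the remaining case, $\rho>0$ and $s<1/m$. By Lemma 1, $F$ is increasing on $[0,1)$. Comparison with $s=1/m$ gives $F\ge c'm$.

**Part 2.** A set $S$ is invariant exactly when its elements occupy the same set of ranks in $w$ as in $u$. Apply (7) to the indicator that $S$ occupies a given set of ranks, and sum over these sets. This gives
$$\mathbb P(S\text{ is invariant})\le\mathbb P(S\text{ occupies the same set of ranks in }w\text{ and }w^S),$$
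where $w^S$ agrees with $w$ outside $S$, and $w^S_i=|\rho|w_i+s\zeta_i$ for $i\in S$, with fresh standard Gaussians $\zeta_i$.

Let $\lambda=\sqrt\ell\ge1$. Given $w$, the density of $w_i^S$ at a point $z$ is at most
$$\frac Cs\exp\Big(-\frac{|z-|\rho|w_i|}\lambda\Big)\le\frac Cs\,e^{|w_i|/\lambda}\,e^{-|z|/\lambda}.$$
Say that a $p$-set $S$ is *compatible* with $z\in\mathbb R^p$ if each interval cut out by the points $\{w_i:i\notin S\}$ contains as many coordinates of $z$ as points $w_i$ with $i\in S$. This is precisely the condition that replacing $w_S$ by $z$ preserves the set of ranks.

For almost every $(w,z)$, at most $4^p$ sets are compatible. Indeed, a compatible $S$ divides the sorted coordinates of $z$ into consecutive groups, one for each occupied interval. There are at most $2^p$ such divisions. For a group of size $j$, the $j$ points of $w_S$ in its interval are determined by how many of them lie to the left of the group's smallest element. They must be the nearest points of $w$ on either side of that element. This leaves $j+1\le2^j$ choices for the group, and at most $2^p$ choices for all groups together.

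Summing over $S$ and integrating over $z$, we obtain
$$\mathbb EI_p\le\Big(\frac Cs\Big)^p\,4^p\,(2\lambda)^p\ \mathbb E\max_{|S|=p}\exp\Big(\frac1\lambda\sum_{i\in S}|w_i|\Big).$$
By Jensen's inequality with exponent $\lambda^2$, the last expectation is at most
$$\Big(\sum_{|S|=p}\mathbb E\,e^{\lambda\sum_{i\in S}|w_i|}\Big)^{1/\lambda^2}\le\big(2m\,e^{\lambda^2/2}\big)^{p/\lambda^2}=e^{3p/2}.$$
Hence $\mathbb EI_p\le(C\sqrt\ell/s)^p$. Together with $I_p\le m^p$, this proves the claim.

**Part 3.** The identity matching gives $\Phi\ge m\rho$. Next, divide the block into groups of size two or three. Within a group, let $Y_0$ be the inner product of $w$ and $u$, and let $Y_1$ be the inner product after a cyclic shift of $w$. Since $\mathbb EY_1=0$, we have $\mathbb E\max\{Y_0,Y_1\}=\mathbb E(Y_0-Y_1)_+$. This is positive and continuous for $\rho\in[-\bar\rho,1]$. Choosing the better matching in each group gives $\Phi\ge cm$. ∎

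## Appendix B Proof of Theorem 1

By Lemma 1, $R(\rho)=a_0-\sum_{j\ge2}(j-1)a_j\rho^j$ and $R(1)=0$. Hence $0<R\le a_0$ on $[0,1)$. On this interval we also have $F\ge2a_2\rho\ge a_0\rho/m$. By (4),
$$\cot\theta'=\cot\theta+\frac{\gamma F}{R\sin\theta}\ge\Big(1+\frac{\gamma^2}m\Big)\cot\theta .$$

For permutations, Lemma 2 applies with $\bar\theta$ arbitrarily close to $\pi$. So $F>0$ and $\Phi>0$ on $(-1,1)$, and $R=\Phi-\rho F$ is positive for negative $\rho$ as well. By (4), $0<\theta'<\theta$ for every $\theta\in(0,\pi)$. The map $\theta\mapsto\theta'$ is continuous on $(0,\pi)$, so $\theta_t\to0$.

Finally, (9) gives $\tan(\theta-\theta')=\gamma F\sin\theta/\Phi$. The two-sided bound follows from $ck\le F\le C\sqrt\ell\,k$, from $cm\le\Phi\le m$, and from $c\theta\le\sin\theta\le\theta$ on $[0,\bar\theta]$. ∎

## Appendix C Proofs for the Finite-Sample EM

The assumption $N\ge C\ell L$ lets us take $n$ large and $\varepsilon$, $L/n$ small. We use the following standard bounds. For the first two, see Vershynin (2018).

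- A $K$-Lipschitz function of a standard Gaussian vector is within $K\sqrt{2L}$ of its mean with probability at least $1-2e^{-L}$.
- With probability at least $1-2e^{-L}$, the matrix $\hat\Sigma=X^\top X/n$ and its inverse are within $C\sqrt{L/n}$ of $I$ in operator norm.
- For i.i.d. nonnegative $Y_1,\dots,Y_N$ and $x\geq 0$, Chernoff's bound with $e^{-z}\le1-z+z^2/2$ for $z\ge0$ gives
$$\mathbb P\Big(\sum_bY_b\le N\,\mathbb EY_1-x\Big)\le\exp\Big(-\frac{x^2}{2N\,\mathbb EY_1^2}\Big). \tag{10}$$

### C.1 Proof of Lemma 3

Write $w=P+Q$ and $u=P-Q$. The vectors $P$ and $Q$ are independent. Their entries have variances $(1+\rho)/2\le1$ and $q=(1-\rho)/2\le Cs^2$, respectively.

In block $b$ we have $\|r_b\|=\|w_b^\downarrow-u_b^\downarrow\|$. Given $P$, the two sorted vectors have the same law. Hence $\mathbb E[\|r_b\|^2\mid P]\le4V_b$, where $V_b$ is the sum of the conditional variances of the coordinates of $w_b^\downarrow$. By (8),
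$$V_b=q\int_0^1F_b(x)\,dx .$$
Here $F_b(x)$ is the conditional expected number of indices with the same rank in $P_b+Q_b$ and $P_b+Q_b'$, where $Q'_b$ is a copy of $Q_b$ with coordinatewise correlation $x$.

By (7), the probability that index $i$ keeps its rank does not decrease if only the $i$th coordinate is replaced. In that case the new value must fall between the two neighbors of the old one. Its conditional density is at most $(q(1-x^2))^{-1/2}$. Apart from the two extreme points, these intervals have total length at most $4\|w_b\|_\infty$. Therefore
$$F_b(x)\le2+\frac{4\,\mathbb E[\|w_b\|_\infty\mid P]}{\sqrt{q(1-x^2)}},\qquad\text{and so}\qquad V_b\le Cs\big(\|P_b\|_\infty+\sqrt\ell\big).$$

The function $\sum_b\|P_b\|_\infty$ is $\sqrt N$-Lipschitz and has mean at most $N\sqrt{2\ell}$. It is thus at most $CN\sqrt\ell$ with probability $1-2e^{-L}$. Given $P$, the norm $\|r\|$ is a $2\sqrt q$-Lipschitz function of $Q/\sqrt q$. With probability $1-Ce^{-L}$ we obtain
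$$\|r\|^2\le C\big(sN\sqrt\ell+s^2L\big)\le C'sN\sqrt\ell .$$
With the same probability, $\|r\|^2\le\|w-u\|^2\le CNms^2$. Since $s^2k=\min\{ms^2,s\}$, the lemma follows. ∎

### C.2 Proof of Lemma 4

**The identity.** Condition on $u$. As a function of $\xi$, the residual $r$ is continuous, piecewise affine and $s$-Lipschitz, with Jacobian $s\Pi$. For $0<a<1$, the contraction principle shows that $\xi\mapsto\xi+\frac asr(\xi)$ is a bi-Lipschitz bijection of $\mathbb R^n$. Its Jacobian determinant is
$$\det(I+a\Pi)=\prod_{\mathcal C}\big(1-(-a)^{|\mathcal C|}\big)>0.$$
Changing variables in the integral of the standard Gaussian density gives (5). By Markov's inequality, with probability at least $1-e^{-L}$,
$$\frac as\langle\xi,r\rangle\ge\log\det(I+a\Pi)-\frac{a^2\|r\|^2}{2s^2}-L. \tag{11}$$

**Fixed points.** In one block, $I_1^2\le I_1+2I_2$, so Lemma 2 gives $\mathbb EI_1^2\le C\ell k^2$. By (10), with probability at least $1-e^{-cN/\ell}\ge1-e^{-L}$,
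$$\operatorname{tr}\Pi\ge c_1Nk .$$

**Longer cycles.** Let $x=1/(2C_0\sqrt\ell\,k)\le1/2$. In one block, Lemma 2 gives
$$\mathbb E\prod_{\mathcal C}\big(1+x^{|\mathcal C|}\big)=\sum_{p\ge0}x^p\,\mathbb EI_p\le2.$$
The blocks are independent, and $\log(1+z)\ge z/2$ on $[0,1]$. So with probability at least $1-e^{-L}$, the cycles of all the blocks satisfy
$$\sum_{\mathcal C}x^{|\mathcal C|}\le2(N\log2+L)\le4N.$$
Take $a=\delta x$ with $0<\delta\le1$. Then
$$\log\det(I+a\Pi)\ge\log(1+a)\operatorname{tr}\Pi-2\sum_{|\mathcal C|\ge2}a^{|\mathcal C|}\ge\log(1+a)\operatorname{tr}\Pi-8\delta^2N. \tag{12}$$

**Conclusion.** Choose $\delta=\delta_0/\sqrt\ell$, so that $ak=\delta_0/(2C_0\ell)$. The positive term in (12) is at least
$$\frac a2\,c_1Nk=\frac{c_1\delta_0}{4C_0}\cdot\frac N\ell .$$
By Lemma 3, the terms subtracted in (11) and (12) total at most
$$8\delta^2N+Ca^2\sqrt\ell\,Nk+L\le C\delta_0^2\,\frac N\ell+L .$$
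Take $\delta_0$ small, and then $N/(\ell L)$ large. The subtracted terms are then at most $\frac a4c_1Nk$. Hence $\langle\xi,r\rangle\ge c_1Nsk/4$. ∎

### C.3 Proof of Proposition 1

Let $U(v)=\beta'/\tau=v+\hat\Sigma^{-1}X^\top r/n$. We will show that
$$U(v)=Av+B\,(v^*-v\cos\theta)+E, \tag{13}$$
where the scalars $A,B$ and the vector $E$ satisfy
$$c\le A\le C,\qquad\frac{c\gamma k}m\le B\le C,\qquad B\cos\theta\le1.8A,\qquad\|E\|\le\frac{C\varepsilon s\sqrt k}m . \tag{14}$$

**Step 1: a fixed direction.** Fix $v$ with $-\bar\rho\le\rho<1$. The bounds in this step hold together with probability $1-Ce^{-L}$. By (3), equation (13) holds with
$$A=1+\frac{\langle u,r\rangle}n,\qquad B=\frac{\gamma\langle\xi,r\rangle}{ns},$$
$$E=\frac{\hat\Sigma^{-1}X_0^\top r}n+(\hat\Sigma^{-1}-I)\,\frac{\langle u,r\rangle v+\langle\xi,r\rangle\kappa}n .$$
The norms of $u,w,\xi$ are $\sqrt n+O(\sqrt L)$. Since $X_0$ is independent of $r$, we have $\|X_0^\top r\|\le C\sqrt L\,\|r\|$. Thus $\|E\|\le C\sqrt L\,\|r\|/n$, and Lemma 3 gives the bound on $E$.

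Since $\|\hat w\|=\|w\|$, we have $2\langle u,r\rangle=\|w\|^2-\|u\|^2-\|r\|^2$. The norm $\|r\|$ is a 3-Lipschitz function of $(u,\xi)$, and $\mathbb E\|r\|^2=2N(m-\Phi)$. With part 3 of Lemma 2, this yields
$$C\ge A\ge\frac\Phi m-C\sqrt{L/n}\ge0.99\max\{c,\rho\}.$$

Lemma 4 gives the lower bound on $B$. For the upper bound, $\|r\|\le\|w-u\|$ implies
$$B\le\frac{\gamma\,\|\xi\|\,\|w-u\|}{ns}\le1.02\,\gamma\sqrt{\frac2{1+\rho}}\le C.$$
If $\cos\theta>0$, it follows that $B\cos\theta\le1.45\rho\le1.5A$. Otherwise $B\cos\theta\le0$. This proves (14) with $1.5$ in place of $1.8$.

**Step 2: all directions.** Let $\omega=n^{-7}$, and take an $\omega^2$-net of the unit sphere with at most $n^{16d}$ points. With probability $1-C/n$, Step 1 holds at every net point with $-\bar\rho\le\rho<1$.

For any tie-breaking rule, $g(v)=X^\top\hat w(v)/n$ is a subgradient at $v$ of the convex, positively homogeneous function
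$$z\mapsto\frac1n\sum_b\langle w_b^\downarrow,(X_bz)^\downarrow\rangle .$$
Moreover, $\|g(v)\|\le\|X\|\|w\|/n\le C$.

Given unit vectors $v$ and $z$, choose a net point $v_1$ within $\omega^2$ of $(v+\omega z)/\|v+\omega z\|$. Then $\|v_1-v\|\le3\omega$. By homogeneity, $g(v_1)$ is also a subgradient at
$$\|v+\omega z\|\,v_1=v+\omega z+O(\omega^2).$$
Monotonicity of subgradients gives $\langle g(v),z\rangle\le\langle g(v_1),z\rangle+C\omega$. Since $z$ is arbitrary, $g(v)$ is within $C\omega$ of the convex hull of the vectors $g(v_1)$, where $v_1$ ranges over net points within $3\omega$ of $v$. The same statement holds for $U=\hat\Sigma^{-1}g$.

Now suppose that $\theta\le\bar\theta$ and $s\ge n^{-5}$. Step 1 covers all these nearby net points. Their values of $s$ and $k$ are within a factor two of those at $v$, and their cosines differ from $\cos\theta$ by at most $3\omega$. Also $\omega\le\varepsilon s\sqrt k/m$. Hence each $U(v_1)$ satisfies (13) and (14) *relative to $v$*, after adjusting constants. The vectors satisfying (13) and (14) form a convex set. So $U(v)$ satisfies them too, after a further error $C\omega$ is absorbed into $E$.

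**Step 3: the angle.** The vector $Av+B(v^*-v\cos\theta)$ has norm at least $c$. Its direction is obtained by rotating $v$ toward $v^*$ through the angle
$$\psi=\arctan(B\sin\theta/A)\ge c\gamma k\theta/m.$$
If $\theta<\pi/2$, then $\psi\le\arctan(1.8\tan\theta)\le1.8\theta$. If $\theta\ge\pi/2$, then $\psi\le\theta$. In both cases $|\theta-\psi|\le(1-h)\theta$, provided the constant in $h$ is small. Since $\|E\|\le C\varepsilon$, adding $E$ leaves the vector nonzero and changes the angle by at most $C\|E\|$. This is (6). ∎

### C.4 Proof of Theorem 2

Put $\theta_*=K\varepsilon/(\eta\sqrt{m_{\rm eff}})$ for a large constant $K$. This is a constant multiple of $\theta_{\rm stat}$. We may assume that $\theta_*\le\bar\theta$, since otherwise $2\theta_*\ge\pi$ and there is nothing to prove. Consider an iterate with $\theta\le\bar\theta$.

*Case I: $s\ge n^{-5}$.* If $\gamma\sin\theta\le\nu$, then $s\le\sqrt2\,\nu$ and $k\ge m_{\rm eff}/\sqrt2$. Since $\nu/\gamma=1/\eta$, we get $C\varepsilon s/(\gamma\sqrt k)\le\theta_*/2$. Otherwise $s\le\sqrt2\,\gamma\theta$, and the same quantity is at most $C'\varepsilon\theta\le\theta/2$. By Proposition 1,
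$$\theta'\le(1-h)\,\theta+\frac h2\max\{\theta,\theta_*\}. \tag{15}$$

*Case II: $s<n^{-5}$.* Then $\nu$ and $\theta$ are $O(n^{-5})$, and $m_{\rm eff}=m$. With probability $1-C/n$, the following three statements hold:

- $\|X\|\le2\sqrt n$ and $\|e\|\le2\sqrt n$;
- $\|(X^\top X)^{-1}X^\top e\|\le C\sqrt{L/n}$;
- any two coordinates of $Xv^*$ differ by at least $n^{-3}$.

Both $u$ and $w$ are then within $Cn^{-9/2}$ of $Xv^*$, so they have the same order. The matching is correct, and
$$\beta'=\beta^*+\sigma(X^\top X)^{-1}X^\top e .$$
Hence $\theta'\le C\eta^{-1}\sqrt{L/n}\le\theta_*$. If $\sigma=0$, then $\beta'=\beta^*$.

The two cases show that the iterates stay in $\{\theta\le\bar\theta\}$, and that they never leave $\{\theta\le\theta_*\}$ after entering it. Until they enter it or reach Case II, (15) multiplies $\theta$ by at most $1-h/2$. Since $s\le\nu+\gamma\theta$ and $1/\gamma\le1+1/\eta$,
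$$\frac1h\le\frac C\gamma\,(1+ms)\le C'\Big(1+\frac m\eta+m\theta\Big).$$
Halving the angle from a level $x$ therefore takes at most $C(1+m/\eta+mx)$ steps.

Only $O(\log n)$ halvings are needed. Indeed, if $\theta\le n^{-6}$ and $s\ge n^{-5}$, then $\nu\ge n^{-5}/2$, and so $\theta_*\ge K\nu/\sqrt n\ge\theta$. Summing over the dyadic levels gives the stated $T$. ∎

### C.5 Proof of Corollary 1

It suffices to prove $\big|\|\hat\beta\|-\|\beta^*\|\big|\le C\|\beta^*\|\theta_{\rm stat}$. All the bounds below hold with probability $1-C/n$. First, $\|y\|^2/(n\tau^2)\in[0.9,1.1]$.

If $\|y\|^2\ge2n\sigma^2$, then $\eta\ge0.9$, and
$$\|y\|^2-n\sigma^2=\|X\beta^*\|^2+2\sigma\langle X\beta^*,e\rangle+\sigma^2(\|e\|^2-n)=\|X\beta^*\|^2\Big(1+O\big(\eta^{-1}\sqrt{\log n/n}\big)\Big).$$
For $v_t=\beta_t/\|\beta_t\|$ we have $\|Xv^*\|/\|Xv_t\|=1+O(\theta_t)$. Both relative errors are $O(\theta_{\rm stat})$.

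If $\|y\|^2<2n\sigma^2$, then $m_{\rm eff}\le2$. After division by $\sqrt m$, the block sums follow a standard Gaussian regression with $N$ samples and noise level $\sigma$. Thus $\|\beta_{\rm sum}-\beta^*\|\le C\sigma\sqrt{L/N}$, which is sufficient. ∎

## Appendix D Proof of Theorem 3

By scaling, assume that $\sigma=1$. For one block, let $\mu=X\beta^*$, let $Y$ be the sorted version of $\mu+e$, and set
$$\bar e=\mathbb E[e\mid\mu,Y],\qquad J=\mathbb E\|\bar e\|^2 .$$
The score of the block with respect to $\beta^*$ is $X^\top\bar e$. If $z\perp\beta^*$, then $Xz$ is independent of $(\mu,Y)$. The Fisher information of the block in the direction $z$ is therefore $J\|z\|^2$.

**Lemma 5.** $J\le C\ell^2m_{\rm eff}$.

*Proof.* Clearly $J\le m$, so it remains to show that $J\le C\ell^2\sqrt{1+\eta^2}$. Write $e=(e'+e'')/\sqrt2$ with independent standard Gaussian vectors $e',e''$. By symmetry,
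$$J=2\,\mathbb E\big\|\mathbb E[e'\mid\mu,Y]\big\|^2.$$
Given $x=\mu+e'/\sqrt2$, the unsorted responses are independent with laws $\mathcal N(x_i,1/2)$. We generate them through a grid, using a discrete Gaussian convolution of the kind used by Peikert (2010).

Let $\varphi_a$ be the $\mathcal N(0,a)$ density, and let $\Delta=1/(2\sqrt\ell)$. For real $x_i$ and $z$,
$$\Delta\sum_{q\in\Delta\mathbb Z}\varphi_{1/4}(q-x_i)\,\varphi_{1/4}(z-q)=\varphi_{1/2}(z-x_i)\cdot\Delta\sum_{q\in\Delta\mathbb Z}\varphi_{1/8}\Big(q-\frac{x_i+z}2\Big).$$
By Poisson summation, the last factor differs from $1$ by at most $2\sum_{j\ge1}e^{-\pi^2\ell j^2}\le\delta:=m^{-4}$. The $i$th response can therefore be generated exactly as follows.

- With probability $\Delta\varphi_{1/4}(q-x_i)/(1+\delta)$, choose the grid point $q_i=q$ and draw the response from $\mathcal N(q_i,1/4)$.
- With the remaining probability, which is at most $2\delta$, declare a failure and draw from the remaining density.

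The coordinate $x_i$ has law $\mathcal N(0,\eta^2+1/2)$. So for $R_0=C\sqrt{(1+\eta^2)\ell}$, the probability of choosing a grid point with $|q_i|>R_0$ is at most $m^{-4}$. Let $\mathcal B$ be the event that some index fails or has $|q_i|>R_0$. Then $\mathbb P(\mathcal B)\le3m^{-3}$, and Cauchy–Schwarz gives $\mathbb E[\|e'\|^2\mathbf 1_{\mathcal B}]\le3$.

Let $Z$ be the histogram of the $q_i$ outside $\mathcal B$, and a special symbol on $\mathcal B$. There are at most $C\ell\sqrt{1+\eta^2}$ grid points in $[-R_0,R_0]$, and each count lies in $\{0,\dots,m\}$. The entropy of $Z$ thus satisfies $H(Z)\le C\ell^2\sqrt{1+\eta^2}$.

Outside $\mathcal B$, the sorted vector $Y$ is conditionally independent of $e'$ given $(\mu,Z)$. By Jensen's inequality,
$$\frac J2\le\mathbb E\big\|\mathbb E[e'\mid\mu,Y,Z]\big\|^2\le\mathbb E\big\|\mathbb E[e'\mid\mu,Z]\big\|^2+3 .$$
For any event $\mathcal A$ of positive probability, the vector $z=\mathbb E[e'\mid\mathcal A]$ satisfies
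$$e^{\|z\|^2}\le\mathbb E\big[e^{\langle z,e'\rangle}\mid\mathcal A\big]\le\frac{e^{\|z\|^2/2}}{\mathbb P(\mathcal A)}.$$
Hence $\|z\|^2\le2\log(1/\mathbb P(\mathcal A))$. Apply this to each value of $Z$, conditionally on $\mu$, which is independent of $e'$. We obtain $\mathbb E\|\mathbb E[e'\mid\mu,Z]\|^2\le2H(Z)$, and the lemma follows. ∎

We now use the van Trees inequality (Gill and Levit, 1995). Consider a smooth one-parameter model with Fisher information at most $\mathcal I$. Take a smooth prior on an interval that vanishes at the endpoints and has Fisher information $\mathcal I_0$. Then every estimator has Bayes squared error at least $1/(\mathcal I+\mathcal I_0)$.

Write $\beta^*=(\sqrt{\eta^2-\|z\|^2},\,z)$ with $z\in\mathbb R^{d-1}$. Let $D=\eta/(2\sqrt d)$. Draw the coordinates $z_j$ independently from the density $D^{-1}\cos^2(\pi z_j/(2D))$ on $[-D,D]$, for which $\mathcal I_0=\pi^2/D^2$.

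The vector $\partial\beta^*/\partial z_j$ is orthogonal to $\beta^*$ and has squared norm at most $2$. The information about $z_j$ in $N$ blocks is therefore at most $2NJ$. Applying the inequality to each $z_j$, conditionally on the others, bounds the Bayes risk from below by
$$\frac{d-1}{2NJ+4\pi^2d/\eta^2}\ge c\min\Big\{\eta^2,\frac d{NJ}\Big\}.$$
Lemma 5 completes the proof. ∎

## Appendix E Proof of Theorem 4

Let $\mathsf H$ be the orthogonal projection that centers every block. Its rank is $n'=n-N\ge n/2$. Centering preserves ranks, and $\mathsf H$ commutes with $\Pi$. In an orthonormal basis of its range, $\mathsf HX$ is a standard Gaussian $n'\times d$ matrix.

We follow Appendix C with $X,w,u,\xi,r$ replaced by their centered versions, and with the normalization $n$ replaced by $n'$. We only consider directions with $\cos\theta\ge\alpha/2$. By assumption, these have $\rho^2N\ge C\ell L$.

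**Estimates that carry over.** Lemma 3 holds because $\|\mathsf Hr\|\le\|r\|$. The upper bound on $B$ holds because $\|\mathsf Hr\|\le\|\mathsf H(w-u)\|$. In the bound on $A$, the ratio $\Phi/m$ becomes $(\Phi-\rho)/(m-1)$. At $\rho=0$ the permutation $\Pi$ is uniform in each block, so $a_1=F(0)=1$. Thus $\Phi-\rho\ge a_0\ge cm$, and also $\Phi-\rho\ge(m-1)\rho$. The bound on $A$ is therefore unchanged.

**The drift.** We change variables within the range of $\mathsf H$. The determinant loses the factor $(1+a)^N$, so $\operatorname{tr}\Pi$ is replaced by $\operatorname{tr}\Pi-N$ in (12).

Lemma 1 gives $F-1\ge2a_2\rho\ge c\rho$, and Lemma 2 gives $F-1\ge ck-1$. Using the first bound for bounded $k$ and the second for large $k$, we get $F-1\ge c\rho k$. By (10),
$$\operatorname{tr}\Pi-N\ge c_1\rho Nk$$
with probability at least $1-e^{-c\rho^2N/\ell}\ge1-e^{-L}$.

Now choose $\delta=\delta_0\rho/\sqrt\ell$ in the proof of Lemma 4. The positive term is at least $c\delta_0\rho^2N/\ell$, and the subtracted terms total at most $C\delta_0^2\rho^2N/\ell+L$. Hence $\langle\mathsf H\xi,\mathsf Hr\rangle\ge c\rho Nsk$.

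The proof of Proposition 1 now applies with $B\ge c\gamma\rho k/m$. The net argument is unaffected because $\alpha\ge n^{-1/2}$. For all directions with $\cos\theta\ge\alpha$ and $s\ge n^{-5}$, it gives
$$\theta'\le(1-h)\,\theta+h\,\frac{C\varepsilon s}{\gamma\rho\sqrt k},\qquad h=\frac{c\gamma\rho k}m\ge\frac{c\gamma^2\cos\theta}m .$$

**The iteration.** By assumption, $\varepsilon/(\gamma^2\alpha)$ is smaller than any prescribed constant.

If $\theta\ge\pi/3$, the error term is at most $h\theta/2$. The cosine then grows by a factor of at least $1+c\gamma^2/m$ in each step. After $O(m\gamma^{-2}\log n)$ steps, $\theta\le\pi/3$.

If $\theta\le\pi/3$, then $\rho\ge\gamma/2$. The two alternatives in Case I of Appendix C.4 give (15), with $\theta_*/\gamma$ in place of $\theta_*$ and with $K$ enlarged. Since $\theta_*/\gamma\le K\varepsilon/\gamma^2\le\pi/3$, the iterates remain in this region. Case II is unchanged, with least squares on the centered data. As in Appendix C.4, $O(\log n)$ halvings suffice, and each takes $O(m\gamma^{-2})$ steps. ∎
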